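\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title[Best possible Kolmogorov bounds for drift estimators]
{Best possible Kolmogorov bounds for efficient Ornstein--Uhlenbeck drift estimators and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how close to normal an estimator of the drift $\theta$ of an Ornstein--Uhlenbeck process observed on $[0,T]$ can be, uniformly in $\theta\in[a,b]$, $0<a<b$. The normal law has mean $\theta$ and variance $2\theta(1+\eta)/T$, where $0\le\eta\to0$, so that asymptotic efficiency is preserved. If $T\eta^3\to0$, the smallest Kolmogorov distance over all estimators has order $1/(\sqrt T+T\eta)$. If $aT\eta^3/18$ converges to a limit strictly between the $(k-1)$th and $k$th thresholds of an explicit moment problem, it has order $T^{-k/3}$. If $T\eta^3\to\infty$, it equals $\exp\{-(\pi^2/1728+o(1))\,aT\eta^3\log(1/\eta)\}$. As an application, we obtain the same rates from discrete observations whose step satisfies $\Delta^2=o(\eta+T^{-1/2})$. Thus the term $T^{-1/2}$ in the bounds of Es-Sebaiy and Alazemi is unavoidable with their normalization, but a factor $1+o(1)$ in the normalization allows almost exponential rates.
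\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the limits of Berry--Esseen bounds for estimators of the parameter $\theta>0$ of the Ornstein--Uhlenbeck (OU) process
\begin{equation}\label{OU}
dX_t=-\theta X_t\,dt+dW_t,\qquad X_0=0 .
\end{equation}
The usual estimators are ratios of Gaussian functionals. They are asymptotically normal, with the efficient variance $2\theta/T$ when the observation window is $[0,T]$.

For the maximum likelihood estimator based on a continuous record, the Kolmogorov distance to the limit has exact order $T^{-1/2}$, by Kim and Park \cite{KP}. For $n$ equidistant observations, Es-Sebaiy and Alazemi \cite{EA} derive from an estimate for random ratios the bound
\begin{equation}\label{EAbound}
d_{Kol}\Big(\sqrt{\tfrac{T}{2\theta}}\,(\widetilde\theta_n-\theta),\N\Big)\le C\max\Big(\frac1{\sqrt T},\frac{T^2}{n^2}\Big).
\end{equation}
Here $\widetilde\theta_n$ is the approximate minimum contrast estimator and $\N$ is standard normal. Later upper bounds for other Gaussian processes appear in \cite{EC}, and two-sided bounds in a fixed Wiener chaos appear in \cite{NP,CCL}.

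Each of these results concerns a given statistic. They do not say what another estimator could achieve. Nor do they show whether the exact normalization matters, although efficiency fixes it only up to a factor $1+o(1)$. Our aim is to answer both questions. Fix $\Theta=[a,b]$ with $0<a<b$, and for $\eta\ge0$ put
\begin{equation}\label{defK}
K(T,\eta):=\inf_Y\,\sup_{\theta\in\Theta}\,
d_{Kol}\Big(\sqrt{\tfrac{T}{2\theta(1+\eta)}}\,(Y-\theta),\N\Big).
\end{equation}
The infimum runs over all estimators $Y$, possibly randomized, based on $\{X_t,\,t\le T\}$. Randomization does not change its value (Remark \ref{rem}). Theorem \ref{main} states that, as $T\to\infty$ and $\eta\to0$,
\[
\begin{array}{ll}
K(T,\eta)\asymp(\sqrt T+T\eta)^{-1}&\text{if }T\eta^3\to0,\\[3pt]
K(T,\eta)\asymp T^{-k/3}&\text{if }aT\eta^3/18\text{ has a limit in }(\alpha_{k-1},\alpha_k),\\[3pt]
\log K(T,\eta)\sim-\dfrac{\pi^2}{1728}\,aT\eta^3\log\dfrac1\eta\quad&\text{if }T\eta^3\to\infty .
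\end{array}
\]
The thresholds $\alpha_1=0$, $\alpha_2=\frac12$, $\alpha_3=1+\frac{\sqrt7}2,\dots$ increase strictly to infinity. So the exponent of the best rate moves through the values $\frac23,1,\frac43,\dots$ as the constant in $\eta\asymp T^{-1/3}$ grows. In Section \ref{appl} we transfer these results to the sampling scheme of \cite{EA}, when $T^2/n^2=o(\eta+T^{-1/2})$.

The mechanism can be described informally. To make an efficient estimator normal, one has to add an error whose variance is about $\eta$ and whose third cumulant has order $T^{-1/2}$, on the standardized scale. The formal density with only these two cumulants is an exponentially tilted Airy function, which changes sign. The best rate depends on how many of its moments a probability measure can reproduce.

Several ingredients come from earlier work. The lower bounds are quantitative relatives of H\'ajek's convolution theorem \cite{Ha}. They use averaging over a smooth prior, as in the van Trees inequality, and analytic continuation in the local parameter, as in Bickel's proof of the convolution theorem. They also use the classical stopping rule under which the sequential maximum likelihood estimator is exactly normal \cite[Chapter 17]{LS}. The value of additional observations in comparing experiments was studied by Le Cam \cite{LC}. The closest construction to ours is that of Lou, Bresler and Pananjady \cite{LBP}. They truncate signed kernels to map certain location models to Gaussian ones, with errors exponentially small in the target variance. Here the excess variance tends to zero, and we replace the signed kernel by one with the same first moments. Section \ref{appl} relies on the Bernoulli factory of Nacu and Peres \cite{NaP} and on Poisson rejection sampling in the spirit of \cite{BPR}. No result of \cite{EA} is used in the proofs.

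The rest of the paper has three parts. Section \ref{prelim} collects the known facts that we need. Section \ref{mainsec} states and proves the main result. Section \ref{appl} treats discrete observations: the path is simulated from the sample in Section \ref{simsec}, and the rates are derived in Section \ref{ratesec}.

\section{Preliminaries}\label{prelim}

We set $L:=T/2$, so that the target law in \eqref{defK} is $\N(\theta,(1+\eta)\theta/L)$. Put
\[
S_t:=\int_0^tX_s^2\,ds,\qquad M_t:=-\int_0^tX_s\,dX_s=\frac{t-X_t^2}{2}.
\]

\noindent$\bullet$ \textbf{Likelihood and time change \cite{LS}.}
Under $\PP_\theta$ we have $S_\infty=\infty$ and $M_t=\theta S_t+B_{S_t}$ for a Brownian motion $B$. If the stopping time $\sigma$ is finite under both measures, then on $\mathcal F_\sigma$
\begin{equation}\label{lik}
\frac{d\PP_\theta}{d\PP_{\theta_0}}=\exp\Big((\theta-\theta_0)M_\sigma-\frac{\theta^2-\theta_0^2}{2}S_\sigma\Big).
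\end{equation}
Let $\tau:=\inf\{u:\theta u+B_u=L\}$, which is the value of $S$ when $M$ first reaches $L$. Its law is inverse Gaussian. Hence $\xi:=L/\tau$ has density
\[
p_\theta(x)=\sqrt{\frac{L}{2\pi x}}\exp\Big(-\frac{L(x-\theta)^2}{2x}\Big),\qquad x>0,
\]
and
\begin{equation}\label{mgf}
\E_\theta e^{\lambda\xi}=(1-2\lambda/L)^{-1/2}\exp\Big(L\theta\big(1-\sqrt{1-2\lambda/L}\,\big)\Big),\qquad \Re\lambda<L/2 .
\end{equation}

\noindent$\bullet$ \textbf{Gaussian quadratic forms.}
We have $0\le\E_\theta X_sX_t\le e^{-\theta|t-s|}/(2\theta)$. By hypercontractivity,
\begin{equation}\label{Smom}
\|S_T-L/\theta\|_{L^p(\PP_\theta)}\le C_p\sqrt T,\qquad T\ge1.
\end{equation}
If the covariance matrix of a centered Gaussian vector $G$ has norm at most $C$ and trace at most $CN$, then, with $C'$ depending only on $C$,
\begin{equation}\label{conc}
\Var|G|^2\le C'N,\qquad \PP(|G|^2>C'N)\le e^{-N}.
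\end{equation}

\noindent$\bullet$ \textbf{Gauss quadrature.}
Suppose that a linear functional maps $1$ to $1$ and is positive on the squares of all nonzero real polynomials of degree less than $r$. Then it agrees, on polynomials of degree less than $2r$, with a probability measure having exactly $r$ atoms.

\noindent$\bullet$ \textbf{The Airy function.}
Write $z_\pm=\max(\pm z,0)$. We have $|\Ai(z)|\le\exp(-\frac23z_+^{3/2})$ on $\R$, $\Ai<0$ on $[-\frac72,-\frac52]$, and $\int_\R e^{sz}\Ai(z)\,dz=e^{s^3/3}$ for $\Re s>0$.

\noindent$\bullet$ \textbf{Weighted polynomials \cite[Chapters I, III and IV]{ST}.}
Let $V$ be convex and $C^1$ on $\R$, growing at least linearly at $\pm\infty$, and let $\kappa>0$. The equilibrium measure $\mu$ of the field $V/(2\kappa)$ has as its support an interval $\Sigma_\kappa=[z_c-r,z_c+r]$, and
\begin{equation}\label{endpoints}
\int_0^\pi V'(z_c+r\cos\phi)\,d\phi=0,\qquad
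\frac r\pi\int_0^\pi V'(z_c+r\cos\phi)\cos\phi\,d\phi=2\kappa .
\end{equation}
For a suitable constant $F$, the function $\psi(z)=V(z)-2\kappa\int\log|z-y|\,d\mu(y)-F$ is continuous, nonnegative, and zero on $\Sigma_\kappa$. Every polynomial $R$ of degree at most $2\kappa\alpha$ satisfies
\begin{equation}\label{BW}
|R(z)|e^{-\alpha V(z)}\le e^{-\alpha\psi(z)}\sup_{\Sigma_\kappa}|R|e^{-\alpha V},\qquad z\in\R.
\end{equation}
Finally, every open interval that meets $\Sigma_\kappa$ contains a global maximum point of $Q^2e^{-lV/\kappa}$, for some $l\ge1$ and some nonzero real polynomial $Q$ of degree at most $l$. Indeed, weighted Fekete points are asymptotically distributed as $\mu$, and one can take for $Q$ one of their Lagrange polynomials.

The letters $c,C$ denote positive constants whose values may vary. They may depend on $a,b$ and on quantities declared fixed, but not on $T$, $n$ or $\theta$. The relation $f\asymp g$ means that $cg\le f\le Cg$ for large $T$.

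\section{Main result}\label{mainsec}

For $\alpha>0$, let $\LL_\alpha$ be the linear functional on real polynomials in $u$ defined by
\[
\sum_{j\ge0}\LL_\alpha(u^j)\frac{s^j}{j!}=\exp\Big(\frac{s^2}2+\frac{s^3}{6\sqrt\alpha}\Big).
\]
For $k\ge1$ put
\[
\alpha_k:=\inf\{\alpha>0:\ \LL_\alpha(P^2)\ge0\text{ whenever }\deg P\le k\}.
\]
Let $\eta=\eta(T)\ge0$ tend to zero as $T\to\infty$, possibly along a sequence, and write $\alpha(T):=aT\eta^3/18$. We consider three alternative assumptions.

\smallskip
\noindent\textbf{Assumption} $(\mathcal A_1)$: $\alpha(T)\to0$.

\noindent\textbf{Assumption} $(\mathcal A_2)$: $\alpha(T)\to\bar\alpha\in(\alpha_{k-1},\alpha_k)$, for fixed $k\ge2$ and $\bar\alpha$.

\noindent\textbf{Assumption} $(\mathcal A_3)$: $\alpha(T)\to\infty$.

\begin{theorem}\label{main}
Let $T\to\infty$ and $0\le\eta\to0$.
\begin{enumerate}
\item[(i)] Under $(\mathcal A_1)$, $K(T,\eta)\asymp(\sqrt T+T\eta)^{-1}$.
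\item[(ii)] Under $(\mathcal A_2)$, $K(T,\eta)\asymp T^{-k/3}$.
\item[(iii)] Under $(\mathcal A_3)$,
\[
K(T,\eta)=\exp\Big\{-\Big(\frac{\pi^2}{1728}+o(1)\Big)\,aT\eta^3\log\frac1\eta\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem}
(a) In (ii), the proof of the upper bound uses only $\bar\alpha>\alpha_{k-1}$, and that of the lower bound only $0<\bar\alpha<\alpha_k$. At a threshold $\bar\alpha=\alpha_k$, $k\ge2$, we thus have $cT^{-(k+1)/3}\le K\le CT^{-k/3}$. We do not determine the order there. It follows that, for $\eta\to0$, the distance $K(T,\eta)$ decays faster than every power of $T$ if and only if $T^{1/3}\eta\to\infty$.

(b) For fixed $T$, the measures $\PP_\theta$ are atomless and continuous in $\theta$ in total variation. By \cite{DWW}, a nonrandomized estimator can reproduce the probabilities that a randomized one gives to finitely many intervals, at finitely many values of $\theta$. Refining both grids shows that nonrandomized estimators give the same infimum in \eqref{defK}.
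\end{remark}

\subsection{The moment problem}

\begin{lemma}\label{thresholds}
On polynomials of degree at most $k$, the form $P\mapsto\LL_\alpha(P^2)$ is positive definite if $\alpha>\alpha_k$, and takes a negative value if $\alpha<\alpha_k$. The numbers $\alpha_k$ are finite and strictly increasing, with $\alpha_1=0$, $\alpha_2=\frac12$ and $\alpha_3=1+\frac{\sqrt7}2$.
\end{lemma}

\begin{proof}
The assertion for $\alpha<\alpha_k$ holds by definition. As $\alpha\to\infty$ the moments tend to those of $\N$, so $\alpha_k<\infty$. For $\alpha'>\alpha$ and $\gamma=(\alpha/\alpha')^{1/6}$,
\[
\LL_{\alpha'}(P^2)=\E\,\LL_\alpha\big(P(\gamma u+\sqrt{1-\gamma^2}\,\N)^2\big).
\]
So if the form is nonnegative at $\alpha$, it is nonnegative at $\alpha'$. If moreover $\LL_{\alpha'}(P^2)=0$ with $P\ne0$, then all translates of $P(\gamma\,\cdot)$ lie in the null space of the form at $\alpha$. Their span contains $1$, which is impossible. This proves positive definiteness for $\alpha>\alpha_k$.

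The Hankel determinants of sizes $2,3,4$ are $1$, $2-1/\alpha$ and $3(4\alpha^2-8\alpha-3)/\alpha^2$. This gives the three values.

Suppose that $\alpha_k=\alpha_{k+1}=\alpha$ for some $k\ge2$. The form at $\alpha$ is then nonnegative in degree $k+1$ and has a null vector $P\neq0$ of degree at most $k$. Hence $\LL_\alpha(PQ)=0$ whenever $\deg Q\le k+1$. The generating function gives $\LL_\alpha(uf)=\LL_\alpha(f')+\LL_\alpha(f'')/(2\sqrt\alpha)$. Taking $f=P^2$, we get $\LL_\alpha(P'^2)=0$. Iteration leads to $\LL_\alpha(1)=0$, a contradiction.
\end{proof}

From now on,
\[
V(z):=\frac{z_+^{3/2}}3-\frac z2+\frac16\ge0,\qquad \kappa_*:=\frac{\pi^2}{96}.
\]
Let $c_\alpha=(\alpha/2)^{2/3}$. Comparing generating functions, we find
\begin{equation}\label{airy}
\LL_\alpha\big(R(1+2u/\sqrt\alpha)\big)=\int_\R R(z)\,c_\alpha\Ai(c_\alpha z)\,e^{\alpha(z/2-1/6)}\,dz
\end{equation}
for every polynomial $R$. The weight in this integral is at most $c_\alpha e^{-\alpha V(z)}$ in absolute value.

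\begin{lemma}\label{support}
The left endpoint of $\Sigma_\kappa$ is positive if $\kappa<\kappa_*$, and negative if $\kappa>\kappa_*$.
\end{lemma}

\begin{proof}
Put $g(\phi)=V'(z_c+r\cos\phi)$, where $V'(z)=(\sqrt{z_+}-1)/2$. For the interval $\Sigma_*=[0,\pi^2/4]$, the corresponding quantities are $r_*=\pi^2/8$ and $g_*(\phi)=\frac\pi4\cos\frac\phi2-\frac12$. We have $\int_0^\pi g_*=0$ and $\frac1\pi\int_0^\pi g_*\cos\phi\,d\phi=\frac16$. So $\Sigma_*$ solves \eqref{endpoints} with $\kappa=\kappa_*$.

The first integral in \eqref{endpoints} increases strictly with each endpoint, as long as the right endpoint is positive. There are therefore three possibilities: $\Sigma_\kappa$ equals $\Sigma_*$, lies in the interior of $\Sigma_*$, or contains $\Sigma_*$ in its interior. In the first case $\kappa=\kappa_*$. In the second, $r<r_*$, and for some $\phi_0$ we have $g\le g_*$ on $[0,\phi_0]$ and $g\ge g_*$ on $[\phi_0,\pi]$. Hence
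\[
\int_0^\pi(g-g_*)\cos\phi\,d\phi=\int_0^\pi(g-g_*)(\cos\phi-\cos\phi_0)\,d\phi\le0,
\]
and $\kappa<\kappa_*$. In the third case the inequalities are reversed, and $\kappa>\kappa_*$.
\end{proof}

\begin{lemma}\label{negative}
Fix $\kappa>\kappa_*$. For all large $\alpha$ there is a real polynomial $P$ of degree at most $\kappa\alpha$, with coefficients bounded by $C^\alpha$, such that $\LL_\alpha(P(u/\sqrt\alpha)^2)\le-1$. In particular, $\alpha_k\to\infty$.
\end{lemma}

\begin{proof}
We concentrate a weighted polynomial where the Airy weight is negative. Fix $\kappa'\in(\kappa_*,\kappa)$. By Lemma \ref{support} and Section \ref{prelim}, there are $\beta>0$, $z_1<0$ and $Q$ of degree at most $\kappa'\beta$ such that $Q^2e^{-\beta V}\le1$ on $\R$, with equality at $z_1$.

Let $z_0=-3/c_\alpha$ and $d=z_0-z_1$, so that $d>0$ for large $\alpha$. Put
\[
P_0(z):=\big(e^{-\beta d/4}Q(z-d)\big)^{\lfloor\alpha/\beta\rfloor}.
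\]
We have $V(z)-V(z-d)\ge-d/2$, with equality for $z\le0$. Since $V\ge0$, it follows that
\[
P_0^2e^{-\alpha V}\le1\ \text{ on }\R,\qquad P_0(z)^2e^{-\alpha V(z)}\ge c\ \text{ for }|z-z_0|\le1/\alpha .
\]
Let $r=1/(2c_\alpha)$ and $j=\lfloor(\kappa-\kappa')\alpha/2\rfloor$, and let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. For a constant $A\ge2$ define
\[
P_1(z):=P_0(z)\,\mathsf T_j\Big(1+\frac{r^2-(z-z_0)^2}{A^2}\Big).
\]
It has degree at most $\kappa\alpha$ and coefficients bounded by $C^\alpha$. We split the integral \eqref{airy}, with $R=P_1^2$, into three parts.

For $|z-z_0|>A$ we have $|P_1(z)|\le(C|z|)^{\kappa\alpha}$, with $C$ independent of $A$. Also $V(z)\ge|z|/2$ for large $|z|$. So we can fix $A$ such that this part is at most $c_\alpha$. For $r\le|z-z_0|\le A$ the Chebyshev factor is bounded by $1$, and this part is at most $2Ac_\alpha$. For $|z-z_0|<r$ we have $\Ai(c_\alpha z)\le-c$, and the Chebyshev factor is at least $\frac12e^{cjr}$ on $|z-z_0|\le1/\alpha$. Since $jr\asymp\alpha^{1/3}$, the whole integral is at most
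\[
c_\alpha\big(1+2A-c\alpha^{-1}e^{c\alpha^{1/3}}\big)\le-1
\]
for large $\alpha$. Take $P(u)=P_1(1+2u)$.
\end{proof}

\subsection{Proof of the lower bounds}\label{lowsec}

Let $Y$ be any estimator, and let $\delta$ be its supremum in \eqref{defK}. Fix $\theta_0\in(a,b)$.

\smallskip
\noindent\emph{A basic inequality.} Put $\eps=(L\theta_0)^{-1/2}$ and $\zeta=(Y-\theta_0)/(\theta_0\eps)$. For $|h|\le1$, write $\E_h$ for the expectation under $\theta=\theta_0(1+\eps h)$. The law of $\zeta$ is then within Kolmogorov distance $\delta$ of $\N(h,(1+\eta)(1+\eps h))$, whose density we denote by $q_h$. By \eqref{lik}, the likelihood ratio with respect to $h=0$ is
\[
\ell_h=e^{hU-h^2J/2},\qquad U=\theta_0\eps(M_T-\theta_0S_T),\qquad J=\theta_0S_T/L .
\]
By \eqref{Smom}, $\E_h|J-1|^p\le C_p\eps^p$.

Let $\mathcal D=y-h-\partial_h$, with formal adjoint $\mathcal D^*=y-h+\partial_h$. The function $e^{s(y-h)+s^2/2}g(h-s)$ is annihilated by $\partial_s-\mathcal D$. So for every polynomial $R$ and every smooth $g$,
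\begin{equation}\label{shift}
R(\mathcal D)g(h)=R(\partial_s)\big[e^{s(y-h)+s^2/2}g(h-s)\big]_{s=0}.
\end{equation}
With the notation $R_t:=\sum_j(t/2)^jR^{(2j)}/j!$, this gives
\[
R(\mathcal D)\ell_h=\ell_h\,R_{1-J}(y-h-U+hJ).
\]
Let $\chi(y)=e^{-y^2/2}$. By \eqref{shift} and a Gaussian integration, $\int\chi(y-h)R(\mathcal D)q_h(y)\,dy=R(\partial_s)G_h(0)$, where
\[
G_h(s)=(2+\beta)^{-1/2}\exp\Big(\frac{\beta s^2}{2+\beta}\Big),\qquad \beta=\eta+(1+\eta)\eps(h-s).
\]

Fix a probability density $\varpi\in C_c^\infty(-1,1)$, and let $f(h,y)=R(\mathcal D^*)[\varpi(h)\chi(y-h)]$. For each $h$,
\[
\Big|\E_0[\ell_hf(h,\zeta)]-\int f(h,y)q_h(y)\,dy\Big|\le\delta\int|\partial_yf(h,y)|\,dy .
\]
Integrate over $h$ and integrate by parts in $h$. We obtain
\begin{equation}\label{basic}
C\|R\|\delta\ge\int\varpi(h)\Big\{\E_h\big[\chi(\zeta-h)R_{1-J}(\zeta-h-U+hJ)\big]-R(\partial_s)G_h(0)\Big\}dh,
\end{equation}
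where $\|R\|$ is the largest absolute value of a coefficient of $R$, and $C$ depends only on $\deg R$.

For a fixed real polynomial $P$ of degree $k\ge1$, we also have
\begin{equation}\label{heat}
(P^2)_t(u)\ge-C(|t|+|t|^k),\qquad t,u\in\R .
\end{equation}
Indeed, $|(P^2)_t-P^2|\le C\sum_{j=1}^k|t|^j(1+|u|)^{2k-2j}$. This suffices for bounded $u$. For large $|u|$, Young's inequality bounds the right side by $P(u)^2+C|t|^k$.

\smallskip
\noindent\emph{Case $(\mathcal A_1)$.} Put $\omega=\eta+\eps$. Uniformly for complex $|s|\le1$,
\[
\sqrt2\,G_h(s)=1-\beta/4+\beta s^2/2+O(\omega^2).
\]
By Cauchy's estimates,
\begin{equation}\label{Gder}
G_h''(0)=O(\omega),\qquad \sqrt2\,G_h'''(0)=-3\eps+O(\omega^2),\qquad G_h''''(0)=O(\omega^2).
\end{equation}
Take $R(u)=u^2(u+\lambda)^2$ with $0<\lambda\le1$. Scaling \eqref{heat} for $P=u(u+1)$ gives $R_t\ge-C(\lambda^2|t|+t^2)$. Thus \eqref{basic} yields
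\[
C\delta\ge c\lambda\eps-C\lambda^2\omega-C\omega^2 .
\]
Let $\lambda$ be a small constant multiple of $\eps/\omega$. Since $\omega^3=o(\eps^2)$, we get $\delta\ge c\eps^2/\omega\asymp(\sqrt T+T\eta)^{-1}$.

\smallskip
\noindent\emph{Case $(\mathcal A_2)$.} Choose $\theta_0$ so close to $a$ that $\alpha:=\bar\alpha\theta_0/a<\alpha_k$. Fix $P$ of degree at most $k$ with $\LL_\alpha(P^2)<0$, and take $R(u)=P(-u/\sqrt\eta)^2$. Then $\|R\|\le C\eta^{-k}$. Since $\eps/\eta^{3/2}\to1/(3\sqrt\alpha)$,
\[
\sqrt2\,G_h(-s/\sqrt\eta)\longrightarrow\exp\Big(\frac{s^2}2+\frac{s^3}{6\sqrt\alpha}\Big),
\]
uniformly for $|h|\le1$ and for $s$ in compact subsets of $\mathbb C$. Hence $\sqrt2R(\partial_s)G_h(0)\to\LL_\alpha(P^2)<0$. By \eqref{heat} with $t=(1-J)/\eta$, the expectation in \eqref{basic} is at least $-C\eps/\eta$, which tends to zero. Therefore $\delta\ge c\eta^k\asymp T^{-k/3}$.

\smallskip
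\noindent\emph{Case $(\mathcal A_3)$.} The degree now grows with $T$, and we use a different local parametrization. Fix $\gamma>0$ and $\kappa>\kappa_*$. Set
\[
H=\frac{(1+\gamma\eta)L}{\theta_0},\qquad \eta_1=(1+\eta)(1+\gamma\eta)-1,\qquad \eps_1=\frac{(1+\eta)\sqrt H}{L},
\]
\[
\alpha=\frac{\eta_1^3}{9\eps_1^2}\sim(1+\gamma)^3\frac{\theta_0}{a}\alpha(T),\qquad
N=(1+\gamma)\kappa\alpha\log\frac1\eta .
\]
Note that $\alpha=o(N)$ and $N=o(T\eta^2)$. We show that $\delta\le e^{-N}$ is impossible for large $T$. Suppose that it holds.

Let $\theta=\theta_0+h/\sqrt H$ with $|h|\le\sqrt N$, and let $\sigma=\inf\{t:S_t=H\}$. If $\sigma<T$, then $\theta H+B_H=M_\sigma<L$. Since $\theta H-L=\gamma\eta L+h\sqrt H$,
\[
\PP_\theta(\sigma<T)\le e^{-cT\eta^2}\le e^{-N}.
\]
Redefine $\zeta$ to be $0$ on $\{\sigma<T\}$, and otherwise to be the projection of $\sqrt H(Y-\theta_0)$ on $[-3\sqrt N,3\sqrt N]$. It depends only on $\mathcal F_\sigma$ and the randomization. On $\mathcal F_\sigma$ the likelihood ratio is $e^{hU-h^2/2}$, where now $U=(M_\sigma-\theta_0H)/\sqrt H$ is standard normal under $\theta_0$. Consider the entire function
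\[
\mathcal E(h,s)=\E_{\theta_0}e^{s\zeta+hU-h^2/2}-\exp\big(sh+(1+\eta_1+\eps_1h)s^2/2\big),
\]
and let $s$ be complex with $|s|\le\sqrt\alpha$.

For real $|h|\le\sqrt N$, the law of $\zeta$ under $\theta$ is within Kolmogorov distance $2e^{-N}$ of the projection of $\N(h,1+\eta_1+\eps_1h)$. The function $y\mapsto e^{sy}$ has variation at most $e^{o(N)}$ on $[-3\sqrt N,3\sqrt N]$. The normal law gives mass at most $e^{-2N+o(N)}$ to the complement of this interval. Using the Cauchy--Schwarz inequality there, we get $|\mathcal E(h,s)|\le e^{-N+o(N)}$.

For complex $|h|\le\sqrt N$ we have $|\mathcal E(h,s)|\le e^N$, because $\E_{\theta_0}|e^{hU-h^2/2}|=e^{(\Im h)^2/2}$. Apply the two-constants theorem in the upper and lower half discs of radius $\sqrt N$. Seen from a point with $|h|\le\sqrt\alpha$, the circular arc has harmonic measure $o(1)$. Hence $|\mathcal E(h,s)|\le e^{-N+o(N)}$ for all such complex $h$. Taking $h=-s$ and multiplying by $e^{s^2/2}$ gives
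\[
\big|\E_{\theta_0}e^{s(\zeta-U)}-e^{\eta_1s^2/2-\eps_1s^3/2}\big|\le e^{-N+o(N)},\qquad|s|\le\sqrt\alpha .
\]
The second term generates the moments of $-\sqrt{\eta_1}\,u$ under $\LL_\alpha$. Put $Z=(U-\zeta)/\sqrt{\eta_1\alpha}$. For $j\le2\kappa\alpha$, Cauchy's estimates give
\[
\big|\E_{\theta_0}Z^j-\LL_\alpha((u/\sqrt\alpha)^j)\big|\le\frac{j!}{\alpha^j\eta_1^{j/2}}\,e^{-N+o(N)}\le\eta^{-\kappa\alpha}e^{-N+o(N)}\le e^{-cN}.
\]
With $P$ from Lemma \ref{negative}, we obtain $0\le\E_{\theta_0}P(Z)^2\le-1+C^\alpha e^{-cN}$. This is a contradiction for large $T$.

Thus $K(T,\eta)\ge e^{-N}$. Let $\gamma\downarrow0$, $\kappa\downarrow\kappa_*$ and $\theta_0\downarrow a$. Since $\kappa_*\alpha(T)=\pi^2aT\eta^3/1728$, the lower bound in (iii) follows. \qed

\subsection{Proof of the upper bounds}

We first construct estimators from the variable $\xi$ of Section \ref{prelim}, as if it were observed. This is corrected at the end of the proof.

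Let $w=s+(1+\eta)s^2/(2L)$, so that the target law has Laplace transform $e^{\theta w}$. For $x>0$ put
\begin{equation}\label{kernel}
\widehat\Gamma_x(s):=\Big(1-\frac wL\Big)\exp\Big\{x\Big(\frac{\eta s^2}{2L}-\frac{(1+\eta)s^3}{2L^2}-\frac{(1+\eta)^2s^4}{8L^3}\Big)\Big\}.
\end{equation}
This entire function decays rapidly on vertical lines. Hence $\widehat\Gamma_x(s)=\int e^{su}\Gamma_x(u)\,du$ for a real function $\Gamma_x$ of integral one, decaying faster than every exponential. Plancherel's identity for $\Gamma_x$ and $u\Gamma_x$ gives the crude bound
\begin{equation}\label{crude}
\|\Gamma_x\|_{L^1}\le C(L+x+1/x)^C .
\end{equation}
The exponent in \eqref{kernel} equals $x(\lambda-s)$ with $\lambda=w-w^2/(2L)$. For imaginary $s$ we have $\Re\lambda\le0$ and $\sqrt{1-2\lambda/L}=1-w/L$. So \eqref{mgf} gives
\begin{equation}\label{exact}
\E_\theta\big[e^{s\xi}\,\widehat\Gamma_\xi(s)\big]=e^{\theta w},\qquad s\in i\R.
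\end{equation}
In other words, the signed kernel $\Gamma_x(y-x)$ maps $p_\theta$ exactly to the target law. The next lemma bounds the cost of replacing it by a positive kernel.

\begin{lemma}\label{matching}
Fix finitely many open intervals $I_i$ that cover $\Theta$ and have compact closures in $(0,\infty)$. Let $1\le m\le cL$. Suppose that for each $x\in I_i$ there is a probability measure $\nu_{i,x}$ with the same moments as $\Gamma_x$ up to order $m-1$. Suppose also that $D_{i,x}=\nu_{i,x}-\Gamma_x(u)\,du$ has, with respect to a measure independent of $x$, a density that is smooth in $x$, and that
\[
\int|u|^m\,|\partial_x^jD_{i,x}|(du)\le A\,m^j,\qquad 0\le j\le m .
\]
Then some randomized function $Y$ of $\xi$ is, for every $\theta\in\Theta$, within total variation distance $A\,C^m(L/m)^{m/2}+Ce^{-cL}$ of the target law. The constants do not depend on $m$ or $A$.
\end{lemma}

\begin{proof}
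There are smooth functions $\chi_i\ge0$, supported in $I_i$, such that $\sum\chi_i\le1$, with equality on a fixed neighborhood of $\Theta$, and $|\chi_i^{(j)}|\le(Cm)^j$ for $j\le m$. To get them, convolve indicators of disjoint intervals $m$ times with a smooth probability density of width $c/m$. Given $\xi=x$, with probability $\chi_i(x)$ draw $u$ from $\nu_{i,x}$ and put $Y=x+u$. With the remaining probability put $Y=x$.

Let $f\in C_c^\infty(\R)$ with $|f|\le1$. By \eqref{exact} and \eqref{crude}, $\E_\theta f(Y)$ differs from the target expectation by
\[
\sum_i\iint f(x+u)\chi_i(x)p_\theta(x)\,D_{i,x}(du)\,dx+O(e^{-cL}).
\]
The first $m$ moments of $D_{i,x}$ vanish. So we may replace $f(x+u)$ by the Taylor remainder $\frac{u^m}{(m-1)!}\int_0^1(1-t)^{m-1}f^{(m)}(x+tu)\,dt$. After $m$ integrations by parts in $x$, the $i$th term is bounded by
\begin{equation}\label{remainder}
\frac1{m!}\iint|u|^m\,\big|\partial_x^m(\chi_ip_\theta D_{i,x})\big|(du)\,dx .
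\end{equation}
For $x\in I_i$ and complex $|z|\le\sqrt{m/L}$, Taylor's formula for the exponent of $p_\theta$ gives $|p_\theta(x+z)|\le C\sqrt L\,e^{Cm-cL(x-\theta)^2}$. By Cauchy's estimates, $\int_{I_i}|p_\theta^{(j)}|\le C^m(mL)^{j/2}$ for $j\le m$. Leibniz's rule bounds \eqref{remainder} by $AC^m(mL)^{m/2}/m!$, and the lemma follows.
\end{proof}

\noindent\emph{Case $(\mathcal A_1)$.} Changing $\eta$ by $t$ changes the target by $O(|t|)$ in Kolmogorov distance. So we may assume $\eta\ge T^{-1/2}$, and we must attain the error $C/(L\eta)$. Here a direct construction works. Put $\beta=L\eta^3/9$ and $\gamma=3/(L\eta)$. Given $\xi$, let $\Pi$ be Poisson with mean $\beta\xi$, and set
\[
Y=\xi-1/L-\gamma(\Pi-\beta\xi).
\]
Write $s=it\sqrt L$ and $g=\beta(e^{-\gamma s}-1+\gamma s)$. The characteristic function of $\sqrt L(Y-\theta)$ is $\varphi(t)=e^{-s\theta-s/L}\,\E_\theta e^{(s+g)\xi}$. We have
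\[
\Re g\le0,\qquad|g|\le\frac{\eta t^2}2,\qquad g=-\frac{\eta t^2}2-\frac{s^3}{2L^2}+O\Big(\frac{t^4}{L\eta}\Big).
\]
For $|t|\le c\sqrt L$, expansion of \eqref{mgf} gives
\[
\log\varphi(t)=\theta\Big(g-\frac{t^2}2+\frac{s^3}{2L^2}\Big)+O\Big(\frac{\eta|t|^3}{\sqrt L}+\frac{t^2+t^4}L\Big).
\]
If $c$ is small, the real part is at most $-\theta t^2/4$. Since $\eta/\sqrt L\le1/(L\eta)$ for large $T$, we get in this range
\[
\big|\varphi(t)-e^{-\theta(1+\eta)t^2/2}\big|\le\frac C{L\eta}(t^2+t^4)e^{-\theta t^2/4}.
\]
For $|t|>c\sqrt L$ we have $\Re(s+g)\le0$ and $|\Im(s+g)|\ge cL$, because $\Im g$ has the sign of $t$. Then \eqref{mgf} gives $|\varphi(t)|\le e^{-c'L}$. Esseen's smoothing inequality with cutoff $L$ yields the bound $C/(L\eta)$.

\smallskip
\noindent\emph{Case $(\mathcal A_2)$.} Measure $u$ in units of $\sqrt{\eta/L}$. By \eqref{kernel}, the moments of the rescaled $\Gamma_x$ are polynomials in $x$. They converge coefficientwise to the moments of $-\sqrt x\,u$ under $\LL_{\bar\alpha x/a}$. The rescaled Fourier transforms contain the factor $e^{-xt^2/2}$. Hence the rescaled kernels, and each of their $x$-derivatives, are bounded in the Schwartz space, uniformly in $T$ and locally uniformly in $x>0$.

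Fix $x_0\in\Theta$. Since $\bar\alpha x_0/a>\alpha_{k-1}$, the limit functional at $x_0$ is positive definite in degree $k-1$, by Lemma \ref{thresholds}. Keep its moments up to order $2k-1$, and choose the following even moments successively so large that it becomes positive definite in degree $2k-1$. Gauss quadrature then gives $2k$ distinct nodes and positive weights that reproduce the limit moments up to order $2k-1$.

Keep these nodes, and solve the Vandermonde system for the weights that reproduce the moments of the rescaled $\Gamma_x$ up to order $2k-1$. These weights are polynomials in $x$ with bounded coefficients. They are positive for $x$ in a fixed neighborhood of $x_0$ and large $T$. By compactness of $\Theta$, Lemma \ref{matching} applies with $m=2k$ and $A=C(\eta/L)^k$. The error is at most $C\eta^k\asymp T^{-k/3}$.

\smallskip
\noindent\emph{Case $(\mathcal A_3)$.} Fix $0<\kappa<\kappa_*$ and put $m=\lfloor2\kappa\alpha(T)\rfloor$. By Lemma \ref{support}, there is a compact interval $\Sigma'\subset(0,\infty)$ that contains $\Sigma_\kappa$ in its interior. The function $\psi$ in \eqref{BW} is nonnegative, vanishes on $\Sigma_\kappa$, and is strictly convex on either side of $\Sigma_\kappa$. So $\psi\ge c_0$ outside $\Sigma'$, for some $c_0\in(0,1)$.

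Fix $x_0\in\Theta$ and let $\alpha=x_0L\eta^3/9$. Then $m\le2\kappa\alpha$ and $m\asymp\alpha$. Let $\rho_x(z)$ be the signed density of $\Gamma_x$ in the variable $z$ defined by $u=x_0\eta^2(1-z)/6$. Replace $s$ by $-L\eta s/3$ in \eqref{kernel} and invert the transform. For any real $s_0$, with $s=s_0+it$,
\begin{equation}\label{inversion}
\rho_x(z)=\frac\alpha{4\pi}\int_\R\Big(1+\frac{\eta s}3-\frac{(1+\eta)\eta^2s^2}{18}\Big)e^{\alpha(\Psi_x(s)-s(z-1)/2)}\,dt,
\end{equation}
where
\[
\Psi_x(s)=\frac x{x_0}\Big(\frac{s^2}2+\frac{(1+\eta)s^3}6-\frac{\eta(1+\eta)^2s^4}{72}\Big).
\]
The quartic coefficient is negative. So for $s_0$ in a compact subset of $(-1,\infty)$, $|x-x_0|\le x_0/2$ and large $T$,
\begin{equation}\label{vertical}
\Re\Psi_x(s_0+it)\le\Psi_x(s_0)-\Psi_x''(s_0)t^2/2\le\Psi_x(s_0)-ct^2 .
\end{equation}

We draw two consequences. First, each $x$-derivative multiplies the integrand of \eqref{inversion} by a factor bounded by $C\alpha(1+t^2)^2$. Taking $s_0=\pm\frac12$, we get
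\begin{equation}\label{tail}
|\partial_x^j\rho_x(z)|\le C^\alpha m^je^{-\alpha|z|/4},\qquad z\in\R,\quad0\le j\le m .
\end{equation}
Second, fix $z_*>0$. For $x$ in a sufficiently small fixed neighborhood of $x_0$ and large $T$,
\begin{equation}\label{saddle}
|\rho_x|\le e^{-\alpha(V-c_0/4)}\ \text{ on }[-z_*,z_*],\qquad
\rho_x\ge e^{-\alpha(V+c_0/4)}\ \text{ on }\Sigma'.
\end{equation}
To see this, note that $\Psi_x(s)\to s^2/2+s^3/6$ as $x\to x_0$ and $\eta\to0$. Moreover $s^2/2+s^3/6-s(z-1)/2=-V(z)$ at $s=\sqrt{z_+}-1$. The first inequality follows from \eqref{vertical} with $s_0=\max(\sqrt{z_+},\epsilon)-1$, for a small fixed $\epsilon>0$. For the second, take for $s_0$ the real solution of $\Psi_x'(s_0)=(z-1)/2$ near $\sqrt z-1$. By \eqref{vertical} and Laplace's method, $\rho_x(z)$ is positive and of order $\sqrt\alpha\,e^{\alpha(\Psi_x(s_0)-s_0(z-1)/2)}$, uniformly in $x$ and in $z\in\Sigma'$.

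We now remove the part of $\rho_x$ outside $\Sigma'$ and restore its moments on $\Sigma_\kappa$. Let $R_0,\dots,R_{m-1}$ be the orthonormal polynomials of the weight $e^{-2\alpha V}$ on $\Sigma_\kappa$. Define
\[
g_x:=\mathbf 1_{\Sigma_\kappa}e^{-2\alpha V}\sum_{j<m}R_j\int_{\R\setminus\Sigma'}R_j\rho_x\,dz,\qquad
\nu_x:=\rho_x\mathbf 1_{\Sigma'}+g_x .
\]
By orthonormality, $\nu_x$ and $\rho_x$ have the same moments up to order $m-1$. It remains to check that $\nu_x\ge0$.

On any interval $I$, a polynomial $R$ of degree less than $m$ satisfies $\sup_IR^2\le m^2|I|^{-1}\int_IR^2$. On subintervals of $\Sigma_\kappa$ of length $1/\alpha$, the weight varies by a bounded factor. Hence $|R_j|e^{-\alpha V}\le C\alpha^{3/2}$ on $\Sigma_\kappa$. By \eqref{BW},
\[
|R_j|e^{-\alpha V}\le C\alpha^{3/2}e^{-c_0\alpha}\ \text{ outside }\Sigma',\qquad
|R_j(z)|\le C^\alpha(1+|z|)^{\alpha}\ \text{ on }\R .
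\]
By the second bound and \eqref{tail}, we can fix $z_*$ such that $\int_{|z|>z_*}|R_j\rho_x|\le e^{-\alpha}$. The first bound and \eqref{saddle} then give $\int_{\R\setminus\Sigma'}|R_j\rho_x|\le e^{-c_0\alpha/2}$ for large $T$. Therefore, on $\Sigma_\kappa$,
\[
|g_x|\le C\alpha^{5/2}e^{-\alpha(V+c_0/2)}\le\rho_x .
\]
So $\nu_x$ is a probability density.

The linear map $\rho_x\mapsto\nu_x-\rho_x$ does not depend on $x$. By \eqref{tail} and the bounds on $R_j$,
\[
\int|1-z|^m\,|\partial_x^j(\nu_x-\rho_x)|\,dz\le C^mm^j,\qquad j\le m.
\]
Return to the variable $u$ and cover $\Theta$ by finitely many of the neighborhoods above. Lemma \ref{matching} applies with $A=(C\eta^2)^m$. The error is at most
\[
(C\eta^4L/m)^{m/2}+Ce^{-cL}\le\exp\{-(\kappa-o(1))\,\alpha(T)\log(1/\eta)\}.
\]
Let $\kappa\uparrow\kappa_*$.

\smallskip
\noindent\emph{Return to the observed path.} In all three cases we have, or have assumed, $\eta\ge T^{-1/2}$. For $T_0=o(T\eta)$ define $\eta'$ by
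\begin{equation}\label{shorten}
\frac{1+\eta'}{T-T_0}=\frac{1+\eta}T .
\end{equation}
The pair $(T-T_0,\eta')$ has the same target law as $(T,\eta)$. Since $\eta'\sim\eta$, it satisfies the same assumption and has the same asserted rate.

Take $T_0=T\eta^{3/2}$ and use the construction above for this pair. If $X_T^2\le T_0$, then $M$ reaches $(T-T_0)/2$ by time $T$, and the corresponding $\xi$ is observed. Otherwise output any value. The exceptional probability is at most $2e^{-aT_0}$. It is negligible in every case, because $T_0\ge T^{1/4}$ and $T\eta^3\log(1/\eta)=o(T_0)$. This completes the proof of Theorem \ref{main}. \qed

\section{Applications}\label{appl}

Suppose now that \eqref{OU} is observed only at the times $t_i=i\Delta$, $0\le i\le n$, where $T=n\Delta$ and $\Delta=\Delta_n\le1$. Let $K_n(T,\eta)$ be defined as in \eqref{defK}, with estimators based on these observations. Clearly $K_n\ge K$.

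\subsection{Simulating the path from the sample}\label{simsec}

Sampled and continuously observed diffusions are known to be asymptotically equivalent under suitable conditions on the step, see \cite{GL}. To preserve the rates of Theorem \ref{main} we need a much smaller error than equivalence requires. We obtain it by giving up a short final part of the window.

\begin{theorem}\label{simulation}
There are $c,C>0$, depending only on $a,b$, with the following property. Let $\Delta\le1$ and $C(1+T\Delta^2)\le T_0\le T/2$. Then there is a randomized function of $(X_{t_i})_{i\le n}$, not depending on $\theta$, whose law is within total variation distance $Ce^{-cT_0}$ of the law of $\{X_t,\,t\le T-T_0\}$, for every $\theta\in\Theta$.
\end{theorem}

We use the following result of Nacu and Peres \cite[Theorem 2 and Proposition 21]{NaP}. Let $f:I\to(0,1)$ be real analytic on a closed interval $I\subset(0,1)$. Then a coin of bias $f(p)$ can be simulated from independent coins of unknown bias $p\in I$, and the number of tosses used has exponential tails, uniformly in $p$.

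\begin{proof}[Proof of Theorem \ref{simulation}]
Let $T'$ be the first sampling time not smaller than $T-T_0$. Imagine that sampling continues forever. We describe an exact simulation of the path on $[0,T']$, and show that it needs observations after time $T$ with probability at most $Ce^{-cT_0}$. This proves the theorem.

\smallskip
\noindent\emph{Step 1: independent coins.} Let $d=\lceil1/\Delta\rceil\Delta\in[1,2]$, $\vartheta=\theta d\in[a,2b]$ and $x_j=X_{T'+jd}/\sqrt d$. This is an autoregression with coefficient $e^{-\vartheta}$ and innovation variance $(1-e^{-2\vartheta})/(2\vartheta)$. Condition on the path up to $T'$ and on all the $x_{3j}$. The pairs $(x_{3j+1},x_{3j+2})$ are then independent. We describe the treatment of the first pair; the others are treated in the same way. Its density is proportional to $e^{-\beta_1u_1+\beta_2u_2}$, where
\[
u_1=x_1^2+x_2^2,\qquad u_2=x_0x_1+x_1x_2+x_2x_3,\qquad
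\beta_1=\vartheta\coth\vartheta,\qquad\beta_2=\frac\vartheta{\sinh\vartheta}.
\]
For $x_0=x_3=0$, the map $(x_1,x_2)\mapsto(u_1,u_2)$ fixes $(1,0)$ and has Jacobian $2$ there. By the inverse function theorem, there are an absolute constant $r>0$ and a neighborhood $O$ of $(1,0)$ with the following property. For $|x_0|,|x_3|\le r$, the map is injective on $O$, its Jacobian $\mathcal J$ lies in $[1,3]$ there, and the image of $O$ contains $\mathcal Q=[1-r,1+r]\times[-r,r]$.

If $|x_0|,|x_3|\le r$, $(x_1,x_2)\in O$ and $(u_1,u_2)\in\mathcal Q$, accept the pair with probability $\mathcal J/3$. Otherwise reject it. Given acceptance, $(u_1,u_2)$ has density proportional to $e^{-\beta_1u_1+\beta_2u_2}$ on $\mathcal Q$, whatever $x_0$ and $x_3$ are. So the indicators $\mathbf 1_{\{u_2>0\}}$ of the accepted pairs are independent coins of bias $p(\vartheta)=(1+e^{-r\beta_2})^{-1}$. They are independent of the path up to $T'$.

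By \eqref{conc}, with probability at least $1-e^{-N}$, at least half of $x_0,x_6,\dots,x_{6(N-1)}$ are bounded by a constant. If $x_{6j}$ is so bounded, then, given the past, the pair $(x_{6j+4},x_{6j+5})$ is accepted with probability at least $c$. By Azuma's inequality, the sequence of coins is almost surely infinite, and at least $cT_0$ coins are obtained by time $T$, except with probability $Ce^{-cT_0}$.

The function $p$ is analytic with nonvanishing derivative on $[a,2b]$. The theorem of Nacu and Peres therefore produces coins of bias $\vartheta^2/(8b^2)$. Multiplying by independent coins of known bias $d^{-2}$, we get coins of bias
\[
\lambda/\bar\lambda,\qquad\text{where }\lambda:=\theta^2/2,\quad\bar\lambda:=4b^2 .
\]
By Chernoff's bound, at least $c_1T_0$ of these are available by time $T$, for some $c_1>0$, except with probability $Ce^{-cT_0}$.

\smallskip
\noindent\emph{Step 2: reduction to one variable.} Condition on the sample up to $T'$. Let $\mathbb B$ be the law of the interpolation of this sample by independent Brownian bridges, and write $S=S_{T'}$. Since $M_{T'}$ is a function of the sample, \eqref{lik} with $\theta_0=0$ shows that the conditional law of the path is proportional to $e^{-\lambda S}d\mathbb B$. Given $S$, this law does not depend on $\theta$. So it suffices to simulate $S$.

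Expand the path in the sine basis of each sampling interval. Under $\mathbb B$ we get $S=\sum_j(m_j+\sigma_j\N_j)^2$ with independent standard normal $\N_j$. Here $\sigma_j$ runs through $\Delta/(\pi l)$, $l\ge1$, once for each interval, and the $m_j$ are the coefficients of the linear interpolation. Noncentral chi-square laws are infinitely divisible, so the law of $S$ is too. Under the law proportional to $e^{-tS}d\mathbb B$, $t\ge-1$, the variance of $S$ is
\begin{equation}\label{bridgevar}
\sum_j\Big(\frac{2\sigma_j^4}{(1+2t\sigma_j^2)^2}+\frac{4m_j^2\sigma_j^2}{(1+2t\sigma_j^2)^3}\Big)\le C\Delta^2\Big(T+\Delta\sum_{t_i\le T'}X_{t_i}^2\Big).
\end{equation}
Let $N$ be the right side, rounded up to an integer. By \eqref{conc}, $N\le C(1+T\Delta^2)$ except with probability $e^{-T}$.

Let $\mu$ be the $N$th convolution root of the centered law of $S$ under $\mathbb B$. By \eqref{bridgevar}, the second derivative of its log-Laplace transform is at most $1$ on $[-1,\infty)$. Hence
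\begin{equation}\label{root}
1\le\int e^{-ty}\mu(dy)\le e^{t^2/2},\qquad t\ge-1 .
\end{equation}
Tilting commutes with convolution. It therefore suffices to draw $N$ independent variables from the law proportional to $e^{-\lambda y}\mu(dy)$.

\smallskip
\noindent\emph{Step 3: rejection sampling.} Draw $y$ from the law proportional to $e^{\bar\lambda y_-}\mu(dy)$, which does not involve $\theta$. Toss a Poisson number, with mean $\bar\lambda|y|$, of the coins of bias $\lambda/\bar\lambda$. Accept $y\ge0$ if there is no head, and accept $y<0$ if there is no tail. The acceptance probability is $e^{-\lambda y_+-(\bar\lambda-\lambda)y_-}$, so an accepted value has the required law.

By \eqref{root}, each trial succeeds with probability at least $c$, and the proposal satisfies $\E e^{|y|}\le C$. So the number of trials and the number of coins per trial have uniformly exponential tails. The same then holds for the number of coins per accepted value. If the constant in the hypothesis on $T_0$ is large enough, Chernoff's bound shows that $N$ accepted values use at most $c_1T_0$ coins, except with probability $Ce^{-cT_0}$. Together with Step 1, this finishes the proof.
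\end{proof}

\subsection{Best rates for discrete observations}\label{ratesec}

For comparison, we recall the bounds given in the literature, all with $\eta=0$.
\begin{itemize}
\item In \cite{EAA}, the approximate minimum contrast estimator has Wasserstein error at most $C\max(T^{-1/2},\Delta^2)$.
\item In \cite{EA}, the same order is given in Kolmogorov distance, for that estimator and for one approximate maximum likelihood estimator. For a second approximate maximum likelihood estimator the bound is $C\max(T^{-1/2},\sqrt\Delta,\sqrt T\Delta)$.
\end{itemize}

\begin{theorem}\label{discrete}
Let $T\to\infty$, $\Delta\le1$ and $0\le\eta\to0$.
\begin{enumerate}
\item[(i)] If $\Delta^2=o(\eta+T^{-1/2})$, then all three statements of Theorem \ref{main} hold for $K_n(T,\eta)$, with the same thresholds and the same constant $\pi^2/1728$.
\item[(ii)] There is $C_0=C_0(a,b)$ such that $K_n(T,\eta)\asymp\Delta^2$ if $\Delta^2\ge C_0(\eta+T^{-1/2})$.
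\end{enumerate}
\end{theorem}

\begin{proof}
(i) The lower bounds follow from $K_n\ge K$. For the upper bounds we may again assume $\eta\ge T^{-1/2}$. Take $T_0=C(1+T\Delta^2)+T\eta^{3/2}$, which is $o(T\eta)$, and define $\eta'$ by \eqref{shorten}. Theorem \ref{simulation} gives
\[
K_n(T,\eta)\le K(T-T_0,\eta')+Ce^{-cT_0}.
\]
The last term is negligible, as at the end of Section \ref{mainsec}, and Theorem \ref{main} applies to the first.

(ii) The upper bound is trivial unless $\Delta$ is small. For small $\Delta$, use Theorem \ref{simulation} with $T_0=CT\Delta^2$. The targets of $(T-T_0,0)$ and $(T,\eta)$ are at distance $O(\Delta^2+\eta)$. Thus
\[
K_n(T,\eta)\le K(T-T_0,0)+C(\Delta^2+\eta)+Ce^{-cT_0}\le C\Delta^2 .
\]

For the lower bound, apply \eqref{basic} with $R(u)=u^2$, so that $R_t(u)=u^2+t$. By \eqref{Gder},
\[
C(\delta+\eta+\eps)\ge\int\varpi(h)\,\E_h\big[\chi(\zeta-h)(\zeta-h-U+hJ)^2\big]\,dh .
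\]
Here $U-hJ=\theta_0\eps(M_T-\theta S_T)$. Given the sample and the randomization, $\zeta$ and $M_T$ are known. So the conditional mean of the square is at least $c\eps^2$ times the conditional variance of $S_T$.

The first sine coefficient of the $i$th interval is $\sqrt{2\Delta}\,(X_{t_{i-1}}+X_{t_i})/\pi$. By the variance formula in \eqref{bridgevar}, with $T'=T$ and $t=\theta^2/2$, the conditional mean is at least $c\Delta^2Z$, where
\[
Z=\frac1n\sum_{i=1}^n(X_{t_{i-1}}+X_{t_i})^2 .
\]
We have $\E_hZ\ge c$, and $\Var Z\le C/T$ by \eqref{conc}. We may assume $\delta\le1/8$, and then $|\zeta-h|\le2$ with probability at least $1/2$. Hence $C(\delta+\eta+\eps)\ge c\Delta^2$. This gives $\delta\ge c\Delta^2$ if $C_0$ is large.
\end{proof}

\begin{remark}
At $\eta=0$, Theorems \ref{main}(i) and \ref{discrete}(ii) give $K_n(T,0)\ge c\max(T^{-1/2},T^2/n^2)$ for $\Delta\le1$ and large $T$. So no estimator improves the order in \eqref{EAbound} uniformly on $\Theta$.

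This barrier depends on the exact normalization. Suppose that $\Delta\to0$ and $T\to\infty$, fix $0<\epsilon<1$, and take $\eta=\max(\Delta,T^{-\epsilon/3})$. Theorem \ref{discrete}(i) then gives asymptotically efficient estimators $Y_n$, based on the same observations, such that for large $T$
\[
\sup_{\theta\in\Theta}d_{Kol}\Big(\sqrt{\tfrac{T}{2\theta(1+\eta)}}\,(Y_n-\theta),\N\Big)\le\exp(-T^{1-\epsilon}).
\]
Theorem \ref{discrete} does not treat the boundary case $\Delta^2\asymp\eta+T^{-1/2}$ in full.
\end{remark}

\end{document}
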